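# Exact asymptotics for quantile smoothing splines and their information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing parameter $\lambda$ of a quantile smoothing spline is commonly chosen by a criterion that charges for each interpolated observation. Portnoy proposed such a criterion and conjectured that it selects $\lambda$ of order $n^{1/5}$. We consider an equally spaced design, i.i.d. errors with a finite mean and a regular density, a fixed nonlinear quantile function with a Hölder second derivative, and a search over all $\lambda\ge1$. In this setting the conjecture is false, and no $\lambda$ of order $n^{1/5}$ is asymptotically optimal. Nevertheless, both Portnoy's criterion and the Schwarz criterion attain the smallest integrated squared error in the search range, including its constant. The proof shows that, over the relevant range of $\lambda$, the standardized squared error and gain in fit are asymptotically $3/4$ and $5/8$ times the number of interpolated points. The constant $5/8$ is a sharp threshold: criteria that charge less lose the optimal rate.

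*Key words and phrases.* Conditional quantiles, total variation penalty, degrees of freedom, asymptotic efficiency, minimal penalty.

## 1. Introduction

Fix $0<\tau<1$, and write $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The quantile smoothing spline $\hat g_\lambda$ of Koenker, Ng and Portnoy (1994) minimizes

$$\sum_{i=1}^n\rho_\tau(Y_i-h(x_i))+\lambda V(h') \tag{1.1}$$

over $h$, where $V$ is total variation. It may be taken to be a linear spline with breakpoints among $x_2,\dots,x_{n-1}$. When there are several such solutions, we take the one whose vector of fitted values is lexicographically smallest. Let $p(\lambda)$ be the number of $i$ with $\hat g_\lambda(x_i)=Y_i$. The smoothing parameter is chosen by minimizing

$$\mathrm{IC}(\lambda)=\log\Big(n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-\hat g_\lambda(x_i))\Big)+c_n\frac{p(\lambda)}n . \tag{1.2}$$

The choice $c_n=\frac12\log n$ gives the Schwarz criterion (SIC) of Koenker, Ng and Portnoy. It remains in use; see Brantley, Guinness and Chi (2020).

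Portnoy (1997) asked what $c_n$ ought to be in the model

$$Y_i=g(x_i)+U_i,\qquad x_i=i/n, \tag{1.3}$$

with i.i.d. errors having density $f$ and $\tau$th quantile zero. He expanded the fit of a spline with fixed, equally spaced breakpoints, obtained a bounded coefficient $c_n$, and called the resulting criterion ADIC. He conjectured that ADIC selects $\lambda$ of order $n^{1/5}$, the order known to give the rate $n^{-2/5}$. For the smoothing spline itself he proved $p(\lambda)=O_p(n^{11/15})$. The obstacle was that a breakpoint inside a convex stretch of the spline costs nothing in (1.1), so that very short segments could not be excluded.

This paper determines how (1.2) behaves for the smoothing spline. We assume that $f$ is bounded, Lipschitz and positive at zero, and that $g''$ is Hölder continuous and not identically zero. Put

$$s=\{\tau(1-\tau)\}^{1/2},\qquad \sigma=s/f(0),\qquad \omega=s\sigma,$$

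and define the loss and the centered fit by

$$L(\lambda)=n\int_0^1(\hat g_\lambda-g)^2,\qquad \Delta(\lambda)=\sum_{i=1}^n\{\rho_\tau(Y_i-\hat g_\lambda(x_i))-\rho_\tau(U_i)\}.$$

Theorems 3.1 and 5.1 show that, for $\lambda=zn^{1/5}$ with $z>0$ fixed,

$$n^{-1/5}\big(p(\lambda),\,L(\lambda),\,\Delta(\lambda)\big)\to_p P(z)\,\big(1,\ \tfrac34\sigma^2,\ -\tfrac58\omega\big). \tag{1.4}$$

The ratios in (1.4) involve neither $g$ nor $z$, although $L$ includes the bias. The function $P$ is nonincreasing, and for a universal constant $\gamma>0$,

$$P(z)>P_\infty\equiv\lim_{y\to\infty}P(y)=\gamma\sigma^{-2/5}\int_0^1|g''|^{2/5}\qquad\text{for every } z. \tag{1.5}$$

Thus the limiting loss has no minimum on the scale $n^{1/5}$.

The main result, Theorem 6.1, concerns a minimizer $\hat\lambda$ of (1.2) over $\lambda\ge1$. (Some lower limit is needed, since (1.2) is $-\infty$ at the interpolating spline.) Suppose also that $E|U_1|<\infty$, that $c_n=O_p(\log n)$ and that $c_nE\rho_\tau(U_1)/\omega\to_p\beta\le\infty$. If $\beta>5/8$, then

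$$\hat\lambda/n^{1/5}\to_p\infty\qquad\text{and}\qquad L(\hat\lambda)\big/\inf_{\lambda\ge1}L(\lambda)\to_p1. \tag{1.6}$$

If $\beta<5/8$, then $\hat\lambda$ goes to the lower end of the search range and the rate is lost. Both ADIC and SIC satisfy (1.6). The efficiency of SIC contrasts with selection among linear models, where a $\log n$ penalty is generally inefficient for an infinite-dimensional truth [Shao (1997)]. The reason is that a large $\lambda$ acts, over most of the interval, only as a convexity or concavity constraint. Increasing it further removes almost no breakpoints until the fit is already poor.

Earlier work on (1.1) and its least squares version gives mainly orders of magnitude; see Shen (1998), Mammen and van de Geer (1997), Guntuboyina, Lieu, Chatterjee and Sen (2020) and Madrid Padilla and Chatterjee (2022). For the simpler penalty $V(h)$, Mammen and van de Geer (1997) and Ghoshal, Goswami and Chatterjee (2026) relate a large penalty to isotonic regression. The closest precedent for (1.4) is also isotonic. Meyer and Woodroofe (2000) studied degrees of freedom in that problem, and the Airy function calculations of Groeneboom (2011) show that the limiting mean squared error is half the intensity of jumps. Li, Liu and Zhu (2007) identified the number of interpolated points as the divergence of a kernel quantile fit. The notion of a minimal penalty is due to Birgé and Massart (2007).

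Section 2 reduces (1.1) to a Gaussian problem, uniformly in $\lambda$. Section 3 obtains the constants $3/4$ and $5/8$ from a scaling law. Section 4 treats large $\lambda$. Section 5 shows that short segments are rare in the Gaussian problem and deduces the behavior of $p(\lambda)$. Section 6 applies these results to (1.2).

## 2. A Gaussian approximation

Model (1.3) and the following conditions are assumed throughout.

**F.** The errors have distribution function $F$ with $F(0)=\tau$, and a bounded Lipschitz density $f$ with $f(0)>0$.

**G.** The function $g''$ is Hölder continuous on $[0,1]$ with some exponent $\alpha\in(0,1]$, and $g''\not\equiv0$.

Positive constants $c,C$ depend only on $\tau,F,g$ and may change from line to line, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. These bounds will be uniform in the parameters, so polynomially many such events may be intersected. We write $A\lesssim B$ for $A\le B(\log n)^C$.

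Let $N_0=n^{1/5}$. A *scale* is a number $N=2^jN_0\le2n^{1/3}$, $j=0,1,\dots$. At scale $N$ put $m=n/N$ and, for $0\le t\le N$,

$$\ell=\frac{\lambda N^{3/2}}{sn^{1/2}},\qquad q(t)=\frac{m^{1/2}}\sigma g(t/N),\qquad u(t)=\frac{m^{1/2}}\sigma(h-g)(t/N). \tag{2.1}$$

Then $\kappa(t)\equiv q''(t)=\sigma^{-1}(N_0/N)^{5/2}g''(t/N)$ is bounded. To each $\lambda\ge1$ we attach the smallest scale at which $\ell\ge1$; thus $N=N_0$ or $\ell<3$. Set

$$\Lambda=(\log n)^{20},\qquad\lambda^*=sN_0\Lambda,$$

so that $\lambda\le\lambda^*$ corresponds to $\ell\le\Lambda$. We write $A\doteq B$ if $|A-B|\le Nn^{-c}$.

All candidate functions $u$ have derivatives of bounded variation. Let $\|u\|$ be the $L_2$ norm, let $T(u)$ be the mass of the measure $|u''|$ on the open interval, and put

$$S(u)=\|u\|^2+T(u),\qquad \Pi(u)=T(q+u)-T(q).$$

With $y_i=\sigma m^{-1/2}u(i/m)$, let

$$\hat Q(u)=\omega^{-1}\sum_i\{\rho_\tau(U_i-y_i)-\rho_\tau(U_i)\}.$$

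The function $\hat u_\ell$ corresponding to $\hat g_\lambda$ minimizes $\hat Q+\ell\Pi$, and

$$L(\lambda)=\sigma^2\|\hat u_\ell\|^2,\qquad\Delta(\lambda)=\omega\hat Q(\hat u_\ell).$$

For a Brownian motion $W$, write $W(u)=\int u\,dW$, defined by integration by parts. The Gaussian problem is to minimize

$$J_\ell=Q+\ell\Pi,\qquad Q(u)=\tfrac12\|u\|^2-W(u).$$

We first collect bounds that hold on any interval $[0,H]$, $H\ge1$, when $\kappa$ is bounded. Divide the interval into cells with lengths in $[1,2]$. On a subinterval of length $\varepsilon$ we have $\sup|u'|\le C\varepsilon^{-2}\|u\|_1+T(u)$. Summing over subintervals and optimizing $\varepsilon$ gives, on each cell,

$$\sup|u|+\|u'\|_1\le C\{\|u\|+\|u\|^{1/2}T(u)^{1/2}\}.$$

Consequently, on $[0,H]$,

$$\sup|u|+\sup|u'|+\|u\|_1+\|u'\|_1\le C\{H+S(u)\}. \tag{2.2}$$

For a union $D$ of cells, put $X_D=C\sum_{I\subset D}(1+\operatorname{osc}_IW)^4$, and let $X=X_{[0,H]}\ge H$. If $u$ vanishes off $D$, integration by parts on each cell and Hölder's inequality give

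$$|W(u)|\le X_D^{1/2}\|u\|+X_D^{1/4}\|u\|^{1/2}T(u)^{1/2}\le\tfrac14S(u)+CX. \tag{2.3}$$

Since $\Pi(u)\ge T(u)-CH$, it follows for $\ell\ge\frac12$ that

$$J_\ell(u)\ge\tfrac14\|u\|^2+\tfrac12\ell T(u)-C\ell X. \tag{2.4}$$

By compactness and lower semicontinuity, $J_\ell$ has a minimizer $u_\ell$. Strong convexity gives $J_\ell(u)\ge J_\ell(u_\ell)+\frac12\|u-u_\ell\|^2$. Using also $J_\ell(0)=0$ and $|\Pi|\le T$, we obtain, for $\ell,\ell'\ge\frac12$,

$$T(u_\ell)\le CX,\qquad\|u_\ell\|^2\le C\ell X,\qquad\|u_\ell-u_{\ell'}\|^2\le CX|\ell-\ell'|. \tag{2.5}$$

As in any penalized problem, $Q(u_\ell)$ and $\hat Q(\hat u_\ell)$ are nondecreasing in $\ell$, while $\Pi(u_\ell)$ and $\Pi(\hat u_\ell)$ are nonincreasing.

On $[0,N]$, w.o.p., $X\le CN$ and $W$ oscillates by at most $\log n$ on every cell. On this event, (2.3) shows that if $S(u),S(\tilde u)\lesssim N$, then

$$\|u-\tilde u\|^2\doteq0\quad\text{implies}\quad\|u\|^2\doteq\|\tilde u\|^2\ \text{ and }\ W(u)\doteq W(\tilde u). \tag{2.6}$$

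Let $N^*=N(\log n)^{30}$ and $\mathcal B=\{u:S(u)\le N^*\}$.

**Lemma 2.1.** *$W$ can be constructed so that, w.o.p., uniformly over $u\in\mathcal B$,*

$$\max_i|y_i|\lesssim n^{-1/9},\qquad\sum_i\psi_\tau(U_i)y_i\doteq\omega W(u),\qquad\hat Q(u)\doteq Q(u).$$

**Proof.** By (2.2), $\sup|u'|\lesssim N$. Together with $\|u\|^2\lesssim N$, this gives $\sup|u|\lesssim N^{2/3}$. Hence $\max|y_i|\lesssim N^{7/6}n^{-1/2}\lesssim n^{-1/9}$. Also

$$\Big|\sum y_i^2-\sigma^2\|u\|^2\Big|\le Cm^{-1}\sup|u|\,\|u'\|_1\doteq0.$$

We use the theorem of Komlós, Major and Tusnády (1976). Partial sums $\Sigma_k$ of bounded, standardized i.i.d. variables can be coupled with a Brownian motion $W_0$ so that

$$\Pr\Big(\max_{k\le n}|\Sigma_k-W_0(k)|>C\log n+x\Big)\le Ce^{-cx}.$$

Apply this to $\psi_\tau(U_i)/s$, and let $W(t)=m^{-1/2}W_0(mt)$. By integration by parts, the error in the second assertion is $\lesssim m^{-1/2}(\sup|u|+\|u'\|_1)\doteq0$.

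By the identity of Knight (1998), $\rho_\tau(U_i-y)-\rho_\tau(U_i)=-y\psi_\tau(U_i)+r_i(y)$, where

$$r_i(y)=\int_0^y\{I(U_i\le t)-I(U_i\le0)\}\,dt.$$

Here $|r_i(y)|\le|y|$, $Er_i(y)^2\le C|y|^3$ and $Er_i(y)=\frac12f(0)y^2+O(|y|^3)$. Thus $\sum Er_i(y_i)\doteq\frac12\omega\|u\|^2$, and it remains to bound the centered sum.

Let $k=\lceil Nn^{1/30}\rceil$ and $\varepsilon=m^{-1/2}n^{-1/16}$. For $u\in\mathcal B$, split $[0,N]$ into at most $2k$ intervals, each of length at most $N/k$ and with interior $|u''|$-mass at most $N^*/k$. On each, $u$ is within $NN^*/k^2\lesssim n^{-1/15}$ of a linear function. Rounding these linear functions shows that the vectors $y$ have an $\varepsilon$-net in the maximum norm with at most $n^{Ck}$ members. We may choose the members among the vectors $y$ themselves.

Apply Bernstein's inequality with exponent $k(\log n)^2$. W.o.p., for every member $y^0$ of the net,

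$$\Big|\sum(r_i-Er_i)(y_i^0)\Big|\lesssim(n^{-1/9}Nk)^{1/2}+n^{-1/9}k\doteq0,$$

$$\varepsilon\sum I(|U_i|\le|y_i^0|+\varepsilon)\lesssim\varepsilon\{(nN)^{1/2}+n\varepsilon+k\}\doteq0.$$

The second bound also holds in expectation. Its left side dominates $\sum|r_i(y_i)-r_i(y_i^0)|$ whenever $\max|y_i-y_i^0|\le\varepsilon$. □

**Theorem 2.1.** *W.o.p., the following hold at every scale and for all $\ell\ge1$.*

(i) $T(\hat u_\ell)\le CN$ *and* $\hat Q(\hat u_\ell)\ge\frac14\min\{\|\hat u_\ell\|^2,N^*/2\}-CN$.

(ii) *If* $\min\{\|\hat u_\ell\|^2,\|u_\ell\|^2\}\le N^*/4$, *then*

$$\|\hat u_\ell-u_\ell\|^2\doteq0,\quad\|\hat u_\ell\|^2\doteq\|u_\ell\|^2,\quad W(\hat u_\ell)\doteq W(u_\ell),\quad\hat Q(\hat u_\ell)\doteq Q(u_\ell).$$

**Proof.** (i) By Lemma 2.1 and (2.4), $\hat Q+\Pi\ge S/4-CN$ on $\mathcal B$. The convex function $\hat Q+\Pi$ is nonpositive on the segment from $0$ to $\hat u_1$. This segment therefore cannot reach $S=N^*$, and $S(\hat u_1)\le CN$. Since $\Pi(\hat u_\ell)\le\Pi(\hat u_1)$, we get $T(\hat u_\ell)\le CN$.

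If $\|\hat u_\ell\|^2\le N^*/2$, the bound on $\hat Q$ follows from (2.3). Otherwise apply it to the multiple $t\hat u_\ell$ with squared norm $N^*/2$, and use $\hat Q(t\hat u_\ell)\le t\hat Q(\hat u_\ell)$.

(ii) Let $\varepsilon=Nn^{-c}$ bound $|\hat Q-Q|$ on $\mathcal B$. Suppose that the segment from $u_\ell$ to $\hat u_\ell$ is longer than $3\varepsilon^{1/2}$. Its piece of length $3\varepsilon^{1/2}$ adjoining the endpoint of smaller norm lies in $\mathcal B$. Traverse this piece toward $\hat u_\ell$. Then $\hat Q+\ell\Pi$ does not increase, whereas $J_\ell$ increases by at least $9\varepsilon/2$, by strong convexity. This is impossible. The other assertions follow from (2.6) and Lemma 2.1. □

## 3. Expansion of the fit and of the loss

The minimum of $J_\ell$ is nearly additive over long intervals. The subadditivity argument below is of the kind used in stochastic homogenization [Dal Maso and Modica (1986)].

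For a constant $\kappa$, consider $J_\ell$ on $[0,H]$ with $q(t)=\kappa t^2/2$. Let $e_H^-$ be its expected infimum over all $u$. Let $e_H^+$ be its expected infimum over those $u$ that vanish near both endpoints. Define

$$e(\kappa,\ell)=\inf_{H>0}e_H^+/H.$$

**Lemma 3.1.** (i) *For $\kappa$ in a fixed bounded set, $\ell\ge\frac12$ and $H\ge4$,*

$$e_H^-\le He(\kappa,\ell)\le e_H^+\le e_H^-+C\ell H^{4/5}.$$

(ii) *The function $e$ is finite, and for all $a>0$,*

$$e(\kappa,\ell)=a\,e(a^{-5/2}\kappa,\ a^{3/2}\ell). \tag{3.1}$$

(iii) *It is even and $2\ell$-Lipschitz in $\kappa$. As a function of $\ell$ it is negative, concave and strictly increasing. There is a universal $\gamma\in(0,\infty)$ such that*

$$\lim_{\ell\to\infty}e(\kappa,\ell)=-\tfrac58\gamma|\kappa|^{2/5}.$$

**Proof.** (i) Restricting and concatenating functions gives

$$ke_H^-\le e_{kH}^-\le e_{kH}^+\le\lfloor kH/H'\rfloor e_{H'}^+.$$

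Letting $k\to\infty$ proves the first inequality. The second holds by definition.

For the third, let $\chi$ be smooth with values in $[0,1]$, zero near the endpoints, and equal to one on $[H^{1/5},H-H^{1/5}]$. We can arrange that $|\chi'|+|\chi''|\le CH^{-1/5}$. For $u=u_\ell$,

$$\kappa+(\chi u)''=\chi(\kappa+u'')+(1-\chi)\kappa+2\chi'u'+\chi''u.$$

By (2.2) and (2.5), $\Pi(\chi u)\le\Pi(u)+CH^{1/5}+CH^{-1/5}\ell X$. Let $D$ be the union of the cells on which $\chi\not\equiv1$. By (2.3),

$$Q(\chi u)-Q(u)\le|W((1-\chi)u)|\le C\ell X_D^{1/4}X^{3/4}.$$

Take expectations, using $EX_D\le CH^{1/5}$ and $EX\le CH$.

(ii) Substitute $u(t)=a^{1/2}\tilde u(at)$ and use Brownian scaling. Finiteness then follows from (i) and (2.4).

(iii) Symmetry, the Lipschitz bound, concavity and $e\le0$ follow from the definition. By concavity, strict monotonicity and negativity will follow if $e(\kappa,2\ell)>e(\kappa,\ell)$ for every fixed $\kappa\ge0$ and $\ell\ge1$.

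Let $\phi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(0,1)$. Put $\phi_j=\phi(\cdot-j)$ and $u=u_{2\ell}$. Integrate $\kappa+u''$ against $\chi-\sum\epsilon_j\phi_j$, where $\epsilon_j\in\{0,1\}$ and $j$ ranges over the unit intervals on which $\chi=1$. This test function is bounded by one. Choosing the best $\epsilon_j$ gives

$$\Pi(u)\ge-2\kappa H^{1/5}+\langle\chi'',u\rangle+\sum_j(-\langle\phi_j'',u\rangle-\kappa)_+.$$

Optimality of $u$ implies $|\langle\phi_j'',u\rangle-W(\phi_j'')|\le2\ell T(\phi'')$. Since $W(\phi_j'')$ is a nondegenerate normal variable, each summand has expectation at least a positive constant free of $H$. The first two terms have expectation $o(H)$. Now $e_H^-(2\ell)-e_H^-(\ell)\ge\ell E\Pi(u)$, and the strict inequality follows from (i).

By (3.1), the limit as $\ell\to\infty$ has the stated form for some finite $\gamma\ge0$. To see that $\gamma>0$, take $\kappa=1$, $H=1$ and $u=\varepsilon\operatorname{sign}(W(\phi))\phi$. For small fixed $\varepsilon$ we have $\Pi(u)=0$ and $EQ(u)<0$. □

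Now define

$$\mathcal E(z)=\int_0^1e\big(g''(x)/\sigma,\ z/s\big)\,dx,\qquad P(z)=-\tfrac85\{\mathcal E(z)-z\mathcal E'(z)\},\qquad d_n(\lambda)=N_0P(\lambda/N_0),$$

where $\mathcal E'$ is the right derivative. The function $\mathcal E$ is concave, strictly increasing and bounded above. Hence $P$ is nonincreasing, $P\ge-\frac85\mathcal E$, and $z\mathcal E'(z)\to0$ as $z\to\infty$. This proves (1.5).

By (3.1), $\mathcal E(z)\sim e(0,1)(z/s)^{-2/3}$ as $z\to0$. Concavity allows this relation to be differentiated, so that

$$P(z)\sim\tfrac83|e(0,1)|(z/s)^{-2/3}\qquad(z\to0). \tag{3.2}$$

In particular, $cN\le d_n(\lambda)\le CN$ at the scale attached to $\lambda$.

**Theorem 3.1.** *Assume F and G. W.o.p., at every scale and for all $1\le\ell\le\Lambda$,*

$$Q(u_\ell)\doteq-\tfrac58d_n(\lambda),\qquad\|u_\ell\|^2\doteq\tfrac34d_n(\lambda),\qquad W(u_\ell)\doteq d_n(\lambda). \tag{3.3}$$

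*Consequently, w.o.p., uniformly over $1\le\lambda\le\lambda^*$,*

$$L(\lambda)=\tfrac34\sigma^2d_n(\lambda)\{1+O(n^{-c})\},\qquad\Delta(\lambda)=-\tfrac58\omega d_n(\lambda)\{1+O(n^{-c})\}. \tag{3.4}$$

**Proof.** (i) Let $M(\ell)=\min J_\ell$ and $\mathcal M(\ell)=\int_0^Ne(\kappa(t),\ell)\,dt$. By (3.1), $\mathcal M(\ell)=N_0\mathcal E(\lambda/N_0)$. Thus $\mathcal M-\ell\mathcal M'=-\frac58d$, where $d=d_n(\lambda)$. We claim that for some $b>0$, w.o.p.,

$$\sup_{1/2\le\ell\le2\Lambda}|M(\ell)-\mathcal M(\ell)|\le Nn^{-b}. \tag{3.5}$$

Divide $[0,N]$ into equal blocks of length $H\sim N^{1/2}$, and replace $\kappa$ on each block by one of its values there. This changes both $M$ and $\mathcal M$ by at most $C\ell N^{1-\alpha/2}$. The new minimum lies between two sums of independent block infima, the unrestricted ones and those over functions vanishing near the block ends. By Lemma 3.1(i), the mean of each sum is within $C\ell N^{9/10}$ of the new $\mathcal M$.

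By (2.4), each block infimum has $L_k$ norm at most $C_k\ell H$. The Marcinkiewicz–Zygmund inequality then bounds the $L_k$ norm of each centered sum by $C_k\ell N^{3/4}$. So these sums are within $\ell N^{9/10}$ of their means w.o.p. This proves (3.5) on a grid of mesh $1/N$. It extends to all $\ell$ because, by (2.5) and Lemma 3.1(i), $M$ and $\mathcal M$ are $CN$-Lipschitz.

(ii) Let $\eta=n^{-b/2}$ and $\theta=1\pm\eta$. Using each of $u_\ell,u_{\theta\ell}$ as a competitor in the other's problem gives

$$-(\theta-1)Q(u_{\theta\ell})\le M(\theta\ell)-\theta M(\ell)\le-(\theta-1)Q(u_\ell).$$

By (2.5) and (2.6), $Q(u_{\theta\ell})\doteq Q(u_\ell)$. Therefore, by (3.5),

$$\frac{\mathcal M(\theta\ell)-\theta\mathcal M(\ell)}{\theta-1}\doteq-Q(u_\ell). \tag{3.6}$$

By concavity, the left side is at most $\frac58d$ when $\theta>1$ and at least $\frac58d$ when $\theta<1$. Hence $Q(u_\ell)\doteq-\frac58d$.

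(iii) Take $\theta=1+\eta$ and $a=\theta^{5/3}$, and put

$$M_a(\ell)=\min_u\{J_\ell(u)+\tfrac12(a-1)\|u\|^2\}.$$

Strong convexity and the competitor $u_\ell$ give, respectively,

$$\frac{a-1}{2a}\|u_\ell\|^2\le M_a(\ell)-M(\ell)\le\frac{a-1}2\|u_\ell\|^2. \tag{3.7}$$

Replacing $u$ by $u/a$ shows that $aM_a(\ell)$ is the minimum of $J_\ell$ with $aq$ in place of $q$. Part (i) applies to that problem. So, by (3.1), $M_a(\ell)$ is within $Nn^{-b}$ of

$$a^{-1}\int_0^Ne(a\kappa(t),\ell)\,dt=\theta^{-1}\mathcal M(\theta\ell).$$

Divide (3.7) by $\eta$ and use (3.6). The result is $\frac56\|u_\ell\|^2\doteq\frac58d$. Finally, $W(u_\ell)=\frac12\|u_\ell\|^2-Q(u_\ell)\doteq d$. This proves (3.3), and Theorem 2.1 gives (3.4). □

## 4. Large values of λ

For $\lambda>\lambda^*$ the spline may acquire a substantial bias. The next result shows that, as long as the loss is moderate, $W(u_\ell)$ does not change and the loss does not improve. In this section $N=N_0$. Write $d^*=d_n(\lambda^*)$, so that $d^*/N_0\to P_\infty$.

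**Proposition 4.1.** *W.o.p., for every $\ell\ge\Lambda$ with $\|u_\ell\|\le3N^{1/2}\log n$,*

$$|W(u_\ell)-d^*|\le CN(\log n)^{-3},\qquad\|u_\ell\|^2\ge\tfrac34d^*-CN(\log n)^{-3}.$$

**Proof.** The second bound follows from the first, since $Q(u_\ell)\ge Q(u_\Lambda)\doteq-\frac58d^*$. Put $\delta=(\log n)^{-16}$ and

$$D_j=\{t\in[j\delta N,(1-j\delta)N]:|\kappa(t)|\ge j\delta\},\qquad j=1,2,3.$$

By G, there is $\varrho=c\delta^{1/\alpha}N\le\delta N/2$ such that $\kappa$ varies by at most $\delta/2$ over any distance $\varrho$. For $j=1,2$, mollification gives a smooth $\chi_j$ with values in $[0,1]$, equal to one on $D_{j+1}$ and supported in the interior of $D_j$, with $|\chi_j'|+|\chi_j''|\le C/\varrho$. Let $\varsigma=\operatorname{sign}\kappa$.

(i) We first show that $v=q+u$, where $u=u_\ell$, has the correct convexity on $D_1$. The argument adapts the bound on gaps between breakpoints in convex regression [Mammen (1991), Groeneboom, Jongbloed and Wellner (2001)].

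Let $k_t(x)=(x-t)_+$ and $\xi(t)=W(k_t)-\langle u,k_t\rangle$. Then $\xi$ is continuously differentiable and $d\xi'=dW-u\,dt$. Perturbing $u$ by linear functions, by $\pm k_t$ and by $\pm v$ yields

$$W(h)-\langle u,h\rangle=\int\xi\,dh'\ \text{ for all }h,\qquad|\xi|\le\ell,\qquad\int\xi\,dv'=\ell T(v). \tag{4.1}$$

So the positive and negative parts of $v''$ are carried by $\{\xi=\ell\}$ and $\{\xi=-\ell\}$. Put $w=\ell-\varsigma\xi$. We claim that

$$0\le w\le C(\log n)^{18},\qquad\varsigma v''\ge0,\qquad wv''=0\qquad\text{on }D_1. \tag{4.2}$$

The last two assertions follow from the first, because $C(\log n)^{18}<2\ell$.

Take $t_0\in D_1$ with $w(t_0)>0$. By symmetry, suppose $\kappa(t_0)>0$. Let $(a,b)$ be the component of $\{w>0\}\cap(t_0-\varrho,t_0+\varrho)$ that contains $t_0$. There $v$ is concave, so $u''\le-\delta/2$. Integrating against $(t-a)^2(b-t)^2$ gives $\|u\|^2\ge c\delta^2(b-a)^5$. Hence $b-a<\varrho$, and so $w=w'=0$ at $a$ and $b$.

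For $t\in(a,b)$, let $h_t$ be the residual of $k_t$ from its least squares line on $[a,b]$, extended by zero. Two integrations by parts give

$$w(t)=\langle u,h_t\rangle-W(h_t)=\int_{(a,b)}\langle h_x,h_t\rangle\,u''(dx)-W(h_t).$$

The kernel is nonnegative: when $[a,b]=[0,1]$ and $x\le t$, it equals $x^2(1-t)^2(3t-x-2xt)/6$. Its integral in $x$ is $(t-a)^2(b-t)^2/24$. The supremum and the total variation of $h_t$ are at most $C(b-a)$, so

$$|W(h_t)|\le C(b-a)\operatorname{osc}_{[a,b]}W. \tag{4.3}$$

Therefore

$$0\le w(t)\le-\frac\delta{48}(t-a)^2(b-t)^2+C(b-a)(1+b-a)\log n.$$

At the midpoint this forces $b-a\le C(\delta^{-1}\log n)^{1/2}$. At $t_0$ it then gives $w(t_0)\le C\delta^{-1}(\log n)^2$, which proves (4.2).

(ii) By (3.3), part (i) also applies to $u_\Lambda$. Mark its quantities with a tilde, and put $y=u-\tilde u$. Subtract the two versions of (4.1), with $h=\chi_1y$. Since $\int\varsigma\,dh'=0$,

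$$\int\chi_1y^2=\int\chi_1(w-\tilde w)\varsigma\,(dv'-d\tilde v')+\int\varsigma(w-\tilde w)(2\chi_1'y'+\chi_1''y).$$

The first term is nonpositive by (4.2). The second is $\lesssim N/\varrho\lesssim1$ by (2.2) and (4.2). Since $T(\chi_1y)\le CN$, (2.3) gives $W(\chi_1y)\doteq0$.

(iii) It remains to treat $y_0=(1-\chi_1)y$. By (2.3) and $J_\ell(u)\le0$, we have $\Pi(u)\le-Q(u)/\ell\le CN/\Lambda$. With $\zeta=\varsigma\chi_2$, it follows that

$$|v''|(D_2^c)\le T(v)-\int\zeta\,dv'=\Pi(u)+\int(1-\chi_2)|\kappa|-\langle\zeta'',u\rangle\le CN\delta.$$

The same holds for $\tilde v$. Thus $T(y_0)\le CN\delta$, and also $\|y_0\|\le CN^{1/2}\log n$.

Apply (2.3) to the Brownian motion $H^{-1/2}W(H\,\cdot)$ on $[0,N/H]$, where $H=\delta^{-1/2}$. W.o.p., for all $h$,

$$|W(h)|\le C(N/H)^{1/2}\|h\|+CN^{1/4}H^{1/2}\|h\|^{1/2}T(h)^{1/2}.$$

Hence $|W(y_0)|\le CN(\log n)^{-3}$. Since $W(u_\Lambda)\doteq d^*$, the proof is complete. □

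## 5. The number of interpolated points

Closeness in $L_2$ does not imply that two splines have similar numbers of breakpoints. We therefore introduce a count that is stable in $L_2$, and show that it misses few breakpoints.

Let $r=(\log n)^{-16}$. Let $\phi$ now be the positive multiple of $x^2(1-x)^2$ with $\int_0^1(\phi'')^2=1$. Put $\varphi_t(x)=r^{-1/2}\phi''((x-t)/r)$ on $[t,t+r]$, and $\varphi_t=0$ elsewhere. Then $\|\varphi_t\|=1$ and

$$\langle\varphi_t,h\rangle=r^{3/2}\int_{(t,t+r)}\phi((x-t)/r)\,h''(dx). \tag{5.1}$$

Define

$$K(h)=r^{-1}\int_0^{N-r}\min\{1,\ r^{-7}|\langle\varphi_t,h\rangle|\}\,dt.$$

By (5.1), a linear spline $h$ has at least $K(h)$ breakpoints. By the Cauchy–Schwarz inequality,

$$|K(h)-K(\tilde h)|\le r^{-8}N^{1/2}\|h-\tilde h\|. \tag{5.2}$$

**Lemma 5.1.** *At every scale, uniformly over $1\le\ell\le n/(sN)$,*

$$EK(q+u_\ell)\ge(1-2r^{1/4})EW(u_\ell)-CN(\log n)^{-3}.$$

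**Proof.** (i) Let $\mathcal S$ be the space of linear splines on $[0,N]$ with breakpoints among $2/m,\dots,(n-1)/m$. Let $\bar v=q+\bar u$ minimize $J_\ell(v-q)$ over $v\in\mathcal S$. Interpolation at the points $i/m$ does not increase $T$, and it changes a function $v$ by at most $Cm^{-3/2}T(v)$ in $L_2$. Comparison with the interpolant of $q$, together with (2.4), gives $T(\bar v)\le CX$ and $\|\bar u\|^2\le C\ell X$.

When $X\le CN$, interpolation moves $q+u_\ell$ by at most $Cn^{-2/3}$. By (2.3) and $\|u_\ell\|^2\le Cn$, it raises $J_\ell$ by at most $o(1)$. Strong convexity then gives $\|\bar u-u_\ell\|\le1$. Off this event, all quantities are bounded by polynomials in $n$ and $X$. By (2.3) and (5.2), it is therefore enough to prove the lemma for $\bar u$.

Let $t_1<\dots<t_k$ be the breakpoints of $\bar v$. Let $R$ be the orthogonal projection of $L_2$ onto the $(k+2)$-dimensional space of linear splines with these breakpoints. In orthonormal coordinates for $\mathcal S$, $\bar v$ minimizes $\frac12|Z-v|^2+\ell|\mathsf Dv|_1$, where $Z$ is normal with identity covariance and $\mathsf Dv$ lists the changes of slope.

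Such a minimizer is a 1-Lipschitz function of $Z$. For almost every $Z$, its derivative is the projection onto the null space of the rows of $\mathsf D$ that annihilate it [Tibshirani and Taylor (2012)]. Here that projection is $R$. Gaussian integration by parts [Stein (1981)] now gives

$$EW(A\bar v)=E\operatorname{tr}(RA),\qquad E\{\chi(\langle\varphi_t,\bar v\rangle)W(\varphi_t)\}=E\{\chi'(\langle\varphi_t,\bar v\rangle)\|R\varphi_t\|^2\}, \tag{5.3}$$

for any fixed orthogonal projection $A$ and any smooth Lipschitz $\chi$. In particular, $EW(\bar u)=Ek+2$.

(ii) Call a breakpoint *regular* if both adjoining segments have length in $(r,r^{-1/4}]$. We show that the expected number of other breakpoints is at most $CNr^{1/4}\log n$. At most $2Nr^{1/4}$ breakpoints adjoin a segment longer than $r^{-1/4}$, so it suffices to count short segments.

For integers $i$, let $I_i=[ir,(i+4)r]\cap[0,N]$. Let $A_i$ be the projection onto the functions supported in $I_i$ and orthogonal there to linear functions. Since $A_i\bar v=\int_{I_i}A_ik_x\,\bar v''(dx)$, (4.3) and (5.3) give

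$$\sum_iE\operatorname{tr}(RA_i)\le Cr\,E\Big\{T(\bar v)\max_i\operatorname{osc}_{I_i}W\Big\}\le CNr^{3/2}\log n. \tag{5.4}$$

Let $B_j$ be the hat function with peak one at $t_j$ and support $[t_{j-1},t_{j+1}]$, where $t_0=0$ and $t_{k+1}=N$. Hats whose indices have the same parity are orthogonal. Hence

$$\sum_j\|A_iB_j\|^2/\|B_j\|^2\le2\operatorname{tr}(RA_i). \tag{5.5}$$

Suppose that $t_{j+1}-t_j\le r$, with $1\le j<k$. If $t_j\le N/2$, assign to this segment the hat $B=B_j$, and choose $i$ with $t_j\in[(i+1)r,(i+2)r)$. Otherwise assign $B=B_{j+1}$, and choose $i$ with $t_{j+1}\in[(i+2)r,(i+3)r)$. Each hat is assigned at most twice.

In both cases $B$ vanishes on a subinterval of $I_i$ of length $r$. The norm of a linear function on $I_i$ is at most $C$ times its norm on that subinterval. It follows that $\|A_iB\|^2\ge c\int_{I_i}B^2$. Moreover, $I_i$ contains every point of $[0,N]$ within $r$ of the peak. So, unless a side of $B$ is longer than $r^{-1/4}$,

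$$\|A_iB\|^2\ge cr^{5/4}\|B\|^2.$$

By (5.4) and (5.5), the expected number of short segments, including the two possible end segments, is at most $CNr^{1/4}\log n$.

(iii) Suppose $t_j$ is regular and $(t_j-t)/r\in[r^{1/4},1-r^{1/4}]$. By (5.1), $|\langle\varphi_t,B_j\rangle|\ge cr^{9/4}$. Since $\|B_j\|^2\le r^{-1/4}$, we get $\|R\varphi_t\|^2\ge cr^{19/4}\ge r^5$. The sets of $t$ arising from different regular breakpoints are disjoint, and each has length $r(1-2r^{1/4})$.

In (5.3), take $\chi$ nondecreasing, with $\chi'=1$ on $[-r^7,r^7]$ and $|\chi|\le2r^7$. This gives

$$\Pr\{|\langle\varphi_t,\bar v\rangle|\le r^7,\ \|R\varphi_t\|^2\ge r^5\}\le2r^2.$$

Integrating over $t$,

$$EK(\bar v)\ge(1-2r^{1/4})(Ek-CNr^{1/4}\log n)-2Nr.$$

Since $r^{1/4}\log n=(\log n)^{-3}$, the lemma follows. □

**Theorem 5.1.** *Assume F and G.*

(i) *W.o.p., the inequality*

$$p(\lambda)\ge d_n(\lambda\wedge\lambda^*)\{1-C(\log n)^{-3}\}$$

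*holds simultaneously for all $\lambda\in[1,\lambda^*]$ and for all $\lambda>\lambda^*$ with $L(\lambda)\le\sigma^2N_0(\log n)^2$.*

(ii) $\displaystyle\sup_{1\le\lambda\le\lambda^*}E\big|p(\lambda)/d_n(\lambda)-1\big|\le C(\log n)^{-3}.$

**Proof.** (i) If $\hat g_\lambda$ has $k$ breakpoints, then $p(\lambda)\ge k+2$. Otherwise some nonzero spline $h$ with these breakpoints would vanish at all interpolated points. The objective (1.1) would then be affine, hence constant, along $\hat g_\lambda+th$ for small $|t|$. This contradicts the lexicographic choice. Thus $p(\lambda)\ge K(q+\hat u_\ell)$.

Every $h$ is uniformly within $V(h')$ of a line. So for $\lambda>n$ the spline is linear, and $L(\lambda)\ge cn$ by G. We may therefore assume $\lambda\le n$.

Adding $\int_0^\cdot h$ to $W$ changes $u_\ell$ by at most $\|h\|$, by strong convexity. A functional that is $b$-Lipschitz under these shifts differs from its mean by more than $bx$ with probability at most $2e^{-x^2/2}$ [Bogachev (1998), Section 4.5]. Take a grid of values of $\ell$ with mesh $1/N$, starting at $1$. By (5.2), w.o.p., at all grid points,

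$$\big|\|u_\ell\|-E\|u_\ell\|\big|\le\log n,\qquad K(q+u_\ell)\doteq EK(q+u_\ell).$$

Call a grid point admissible if $\ell\le\Lambda$, or if $N=N_0$ and $E\|u_\ell\|\le2N^{1/2}\log n$. This condition is not random. At an admissible point, Theorem 3.1 or Proposition 4.1 gives

$$W(u_\ell)=d_n(\lambda\wedge\lambda^*)+O(N(\log n)^{-3})$$

w.o.p. By (2.3) and (2.5), the same holds for $EW(u_\ell)$. Lemma 5.1 therefore gives the required lower bound for $K(q+u_\ell)$ at all admissible points.

For any $\lambda$ in the statement, let $\ell'$ be the largest grid point not exceeding $\ell$. By (2.5) and Theorem 2.1, $\|\hat u_\ell-u_{\ell'}\|^2\doteq0$. Hence $\ell'$ is admissible. Now use (5.2) and the monotonicity of $d_n$.

(ii) With the other observations fixed, $\hat g_\lambda(x_i)$ is nondecreasing in $Y_i$. Indeed, suppose that values $y<y'$ gave fitted values $t>t'$. By convexity,

$$\rho_\tau(y-t')+\rho_\tau(y'-t)\le\rho_\tau(y-t)+\rho_\tau(y'-t').$$

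Both splines would then be optimal for both data sets, and the lexicographic rule would make them equal.

Let $\varepsilon=n^{-1/10}$, and let $\eta_i(U_i)$ be $\hat g_\lambda(x_i)-g(x_i)$ clipped to $[-\varepsilon,\varepsilon]$. Given the other errors, $\eta_i$ is nondecreasing, and $\eta_i'(t)=1$ for almost every $t$ with $\eta_i(t)=t$. Put

$$\Psi(t)=E\{\psi_\tau(U_1)I(U_1>t)\}=\min\{\tau(1-F(t)),\ (1-\tau)F(t)\}.$$

Then $\Psi\ge0$, and $\Psi(t)\ge(1-C\varepsilon)\omega f(t)$ for $|t|\le\varepsilon$. Conditionally on the other errors,

$$E\{\psi_\tau(U_i)\eta_i(U_i)\}=\int\Psi\,d\eta_i\ge(1-C\varepsilon)\,\omega\Pr\{\hat g_\lambda(x_i)=Y_i,\ |U_i|<\varepsilon\}.$$

Sum over $i$ and take expectations. By Lemma 2.1 and Theorems 2.1 and 3.1, w.o.p. all fitted errors are smaller than $\varepsilon$ and $\sum\psi_\tau(U_i)\eta_i(U_i)\doteq\omega d_n(\lambda)$. This sum and $p(\lambda)$ are always bounded by $n$. Hence $Ep(\lambda)\le d_n(\lambda)+Nn^{-c}$. Combining this with the lower bound in (i) proves (ii). □

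Together, Theorems 3.1 and 5.1 prove (1.4).

## 6. The SIC and ADIC criteria

Let $\hat\lambda$ be any minimizer of (1.2) over $\lambda\ge1$. A minimizer exists because a linear program has finitely many basic solutions. The coefficient $c_n\ge0$ may depend on the data, but not on $\lambda$.

**Theorem 6.1.** *Assume F and G and $E|U_1|<\infty$. Suppose that $c_n=O_p(\log n)$ and that*

$$c_nE\rho_\tau(U_1)/\omega\to_p\beta\in[0,\infty].$$

(i) *The smallest loss satisfies*

$$n^{-1/5}\inf_{\lambda\ge1}L(\lambda)\to_p\tfrac34\sigma^2P_\infty=\tfrac34\gamma\sigma^{8/5}\int_0^1|g''|^{2/5}.$$

*For each fixed $z>0$, restricting the infimum to $1\le\lambda\le zn^{1/5}$ multiplies the limit by $P(z)/P_\infty>1$.*

(ii) *If $\beta>5/8$, then*

$$\frac{\hat\lambda}{n^{1/5}}\to_p\infty,\qquad\frac{L(\hat\lambda)}{\inf_{\lambda\ge1}L(\lambda)}\to_p1,\qquad\frac{p(\hat\lambda)}{n^{1/5}}\to_pP_\infty.$$

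(iii) *If $\beta<5/8$, then $\hat\lambda\to_p1$, and $n^{-1/3}L(\hat\lambda)$ converges in probability to a positive constant.*

**Proof.** Let $\mathcal A=\{\lambda>\lambda^*:L(\lambda)\le\sigma^2N_0(\log n)^2\}$. By Theorem 2.1 and Proposition 4.1, uniformly on $\mathcal A$,

$$\frac{L(\lambda)}{\sigma^2}\ge\tfrac34d^*-o_p(N_0),\qquad\frac{\Delta(\lambda)}\omega=\frac{L(\lambda)}{2\sigma^2}-d^*+o_p(N_0). \tag{6.1}$$

Part (i) follows from (6.1), (3.4) and (1.5).

Put $\nu=\omega^{-1}\sum\rho_\tau(U_i)$ and $\beta_n=c_n\nu/n$. Then $\beta_n\to_p\beta$ and $\beta_n=O_p(\log n)$. Minimizing (1.2) is the same as minimizing

$$\Gamma(\lambda)=\nu\log\Big(1+\frac{\Delta(\lambda)}{\omega\nu}\Big)+\beta_np(\lambda).$$

The first term is increasing in $\Delta$. On $[1,\lambda^*]\cup\mathcal A$ it equals $\Delta/\omega+o_p(1)$, because there $|\Delta|\le Cn^{1/3}$ w.o.p. and $\nu$ is of order $n$. By (3.4) and Theorem 5.1, and since $\beta_n(\log n)^{-3}\to_p0$,

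$$\Gamma(\lambda)\ge\{\beta_n-\tfrac58-o_p(1)\}d_n(\lambda)\quad\text{uniformly on }[1,\lambda^*], \tag{6.2}$$

$$\Gamma(\lambda)=\{\beta_n-\tfrac58+o_p(1)\}d_n(\lambda)\quad\text{at }\lambda=1\text{ and at }\lambda=\lambda^*. \tag{6.3}$$

(ii) We use $\Gamma(\hat\lambda)\le\Gamma(\lambda^*)=O_p(N_0\log n)$. If $\lambda>\lambda^*$ and $\lambda\notin\mathcal A$, Theorem 2.1(i) gives $\Gamma(\lambda)\ge cN_0(\log n)^2$. So, with probability tending to one, either $\hat\lambda\le\lambda^*$ or $\hat\lambda\in\mathcal A$.

On the event $\hat\lambda\le\lambda^*$, (6.2) and (6.3) give $d^*\le d_n(\hat\lambda)\le\{1+o_p(1)\}d^*$. By (1.5), $\hat\lambda/N_0\to_p\infty$ on this event. By (3.4), $L(\hat\lambda)=\frac34\sigma^2d^*+o_p(N_0)$. Also

$$\beta_np(\hat\lambda)=\Gamma(\hat\lambda)+\tfrac58d^*+o_p(N_0)\le\beta_nd^*+o_p(N_0).$$

With Theorem 5.1(i), this gives $p(\hat\lambda)=d^*+o_p(N_0)$.

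On the event $\hat\lambda\in\mathcal A$, we have $\hat\lambda/N_0>s\Lambda$. By (6.1) and (6.3),

$$0\ge\Gamma(\hat\lambda)-\Gamma(\lambda^*)=\tfrac12\Big\{\frac{L(\hat\lambda)}{\sigma^2}-\tfrac34d^*\Big\}+\beta_n\{p(\hat\lambda)-d^*\}+o_p(N_0).$$

Each of the first two terms is at least $-o_p(N_0)$, by (6.1) and Theorem 5.1(i). Hence both are $o_p(N_0)$. Part (ii) now follows from part (i).

(iii) By (6.3) and (3.2), $\Gamma(1)$ is negative and of order $n^{1/3}$. For $\lambda>\lambda^*$, monotonicity gives $\Delta(\lambda)\ge\Delta(\lambda^*)\ge-CN_0$, so $\Gamma(\lambda)\ge-CN_0$. Thus $\hat\lambda\le\lambda^*$ with probability tending to one.

The coefficients in (6.2) and (6.3) are now negative, so $d_n(\hat\lambda)\ge\{1-o_p(1)\}d_n(1)$. By (3.2), $d_n(1+\varepsilon)/d_n(1)\to(1+\varepsilon)^{-2/3}$ for each $\varepsilon>0$. Hence $\hat\lambda\to_p1$. The assertion about the loss follows from (3.4) and (3.2). □

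**Corollary 6.1.** *Assume F and G and $E|U_1|<\infty$. Then SIC and ADIC, minimized over $\lambda\ge1$, satisfy the conclusions of Theorem 6.1(ii). In particular, neither selects $\lambda$ of order $n^{1/5}$. For both,*

$$\int_0^1(\hat g_{\hat\lambda}-g)^2=\frac34\,\frac{\tau(1-\tau)}{f(0)^2}\,\frac{p(\hat\lambda)}n\,\{1+o_p(1)\}.$$

**Proof.** For SIC, $\beta=\infty$. For ADIC, equations (4.4) and (4.14) of Portnoy (1997) give

$$c_n=\frac{c_0}{n^{-1}\sum\rho_\tau(U_i)},\qquad c_0=\omega+\frac{\tau(1-\tau)f(0)}{1152}\int_0^1(g'')^2.$$

Thus $\beta=c_0/\omega>1$. The same holds if this coefficient is estimated consistently. □

**Remarks.** (i) The failure of the conjecture does not come from the restriction $\lambda\ge1$. When $\beta>5/8$, (6.2) and (6.3) show that, with probability tending to one, $\mathrm{IC}(\lambda^*)$ is smaller than every value of IC on $[an^{1/5},bn^{1/5}]$, for any fixed $0<a<b$. No search range containing $\lambda^*$ can therefore yield that order. Portnoy also suggested truncating $\hat\lambda$ to such an interval. By Theorem 6.1(i), this multiplies the limiting loss by at least $P(b)/P_\infty>1$.

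(ii) The threshold matters for a familiar criterion. Akaike's choice is $c_n=1$. For normal errors it gives $\beta=\varphi(z_\tau)^2/\{\tau(1-\tau)\}$, where $\varphi$ and $z_\tau$ are the standard normal density and quantile. At the median, $\beta=2/\pi\approx0.637$, just above $5/8$, and the criterion is efficient. At the quartiles, $\beta\approx0.539$, and it loses the optimal rate.

(iii) The results are first-order statements for a fixed $g$. Since the effective dimension is only of order $n^{1/5}$, convergence may be slow. We have not evaluated $\gamma$, treated $\beta=5/8$, or determined how fast $\hat\lambda/n^{1/5}$ diverges.

## References

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

Bogachev, V. I. (1998). *Gaussian Measures*. Amer. Math. Soc., Providence, RI.

Brantley, H. L., Guinness, J. and Chi, E. C. (2020). Baseline drift estimation for air quality data using quantile trend filtering. *Ann. Appl. Statist.* **14** 585–604.

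Dal Maso, G. and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368** 28–42.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**. arXiv:1011.0028.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* **48** 205–229.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines. *Biometrika* **81** 673–680.

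Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *J. Amer. Statist. Assoc.* **102** 255–268.

Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* **109** 751–768.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Portnoy, S. (1997). Local asymptotics for quantile smoothing splines. *Ann. Statist.* **25** 414–434.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* **7** 221–264.

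Shen, X. (1998). On the method of penalization. *Statist. Sinica* **8** 337–357.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40** 1198–1232.
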